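\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\SubOpt}{\textsf{SubOpt}}

\title{\Large\textbf{The Minimax Value of a Teacher Pool in\\ Dual Active Learning from Human Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
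In dual active learning, a learner chooses both the conversation to be labeled and the teacher who labels it. A less rational teacher is sometimes the more informative one, but it has not been known how much this can improve the learned policy. We determine the minimax number of queries needed for an $\eps$-optimal policy, for every pool of teachers and up to logarithmic factors, when the reward is linear in $d\gtrsim\log^3(1/\eps)$ features. The answer is $d\,\Gamma$, where $\Gamma$ is an explicit function of $\eps$ and the rationality parameters. Any single teacher, however rational, requires order $d/\eps$ queries or more, and so does any pool when conversations are drawn at random. In contrast, the best pool of $m$ teachers requires order $d\,\eps^{-2/(m+1)}$ queries, and logarithmically many teachers give an exponential saving. The bounds are only polylogarithmic in the number of prompts and responses. Our algorithm attains them without knowing the rationality parameters, at the cost of a factor $m$. Its main new ingredient is a merge sort that tolerates comparisons predicted from a small sample of labels.
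\end{abstract}

\section{Introduction}\label{sec:intro}

Large language models are commonly aligned by reinforcement learning from human feedback (RLHF): teachers compare two responses to a prompt, a reward is fitted to their answers, and a policy is chosen to maximize it \citep{ouyang}. Labels are expensive, and teachers differ in reliability. \citet{liu} therefore proposed \emph{dual active learning}, which selects conversations and teachers jointly by $D$-optimal design. They showed that their reward estimator is asymptotically $D$-optimal, and that their policy has sub-optimality of order $T^{-1/2}$, up to a logarithmic factor, after $T$ queries. Following \citet{barnett}, they also observed that the most rational teacher need not be the most informative. A perfect teacher reveals only the sign of a reward difference, whereas the mistakes of an imperfect one reveal its size.

The rate $T^{-1/2}$ is also attained with one teacher, so three questions remain. (i) A policy only has to pick the better response. Can less rational teachers then help at all, when a nearly perfect one is available at the same price? (ii) How many queries does a given pool of teachers require, and which pools are best? (iii) Must the rationality parameters be known? This paper answers these questions in the minimax sense.

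\subsection{Our Contribution}

Let the pool $\B$ have rationality parameters $\beta_1\le\dots\le\beta_m$. Let $\mu(t)=(1+e^{-t})^{-1}$ and $\dot\mu=\mu(1-\mu)$. Define
\begin{equation}\label{eq:gamma}
\begin{aligned}
I_\B(s)&=\max_{j}\,(\beta_js)^2\dot\mu(\beta_js),\\
\Gamma(\eps,\B)&=\max\left\{\frac{1}{(\beta_m\eps)^2},\ \sup_{\eps\le s\le1}\min\left\{\frac1{I_\B(s)},\frac s\eps\right\}\right\}.
\end{aligned}
\end{equation}
\begin{itemize}[leftmargin=*]
\item \textbf{Theoretically}, we prove that the minimax number of queries is $d\,\Gamma(\eps,\B)$, up to logarithmic factors, uniformly over all pools. Table \ref{tab:rates} lists some consequences. Adding a noisy teacher to a nearly perfect one improves the exponent of $1/\eps$ from $1$ to $2/3$, and each further well-chosen teacher improves it again. The gain requires both several teachers and the selection of conversations.
\item \textbf{Methodologically}, we give an algorithm that takes no rationality parameter as input. Its first part uses noisy teachers to shrink the reward differences among the remaining responses. Its second part sorts these responses in all contexts at once, while predicting most comparisons instead of asking them. This keeps the cost linear in $d$ and polylogarithmic in the number of responses. We do not know of an earlier bound with both properties even for a single perfect teacher.
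\end{itemize}

\begin{table}[t]
\centering\small
\caption{Minimax number of queries, up to logarithmic factors}\label{tab:rates}
\begin{tabular}{llc}
\hline
Teachers & Conversations & Queries\\ \hline
one noisy teacher, $\beta=1$ & selected & $d\,\eps^{-2}$\\
one nearly perfect teacher, $\beta\ge1/\eps$ & selected & $d\,\eps^{-1}$\\
any pool & random & at least $d\,\eps^{-1}$\\
the noisy and the nearly perfect teacher together & selected & $d\,\eps^{-2/3}$\\
the best pool of $m$ teachers & selected & $d\,\eps^{-2/(m+1)}$\\
$\beta=1,2,4,\dots,2^{\lceil\log_2(1/\eps)\rceil}$ & selected & $d$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Literature}

Three lines of work bear on our results.

\textbf{Teacher Selection}. \citet{daniels}, \citet{barnett} and \citet{freedman} studied the choice among teachers of different rationality. \citet{barnett} explained why a noisy teacher can be more informative about the reward parameter, and proved consistency. The closest work is \citet{liu}, whose model we use. The function $I_\B$ is built from the weight $\beta^2\dot\mu$ in their Fisher information matrix. These papers do not determine how the number of queries depends on the pool. \citet{zhang} use a weak labeler to save queries to an expensive strong one. Here all queries have the same cost, and the total number falls.

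\textbf{Conversation Selection}. With homogeneous teachers, rates of order $T^{-1/2}$ were obtained by \citet{das} and \citet{scheid}. See \citet{roy} for a semiparametric approach, \citet{brunskill} for observed rewards, and \citet{ge} for noiseless versus noisy comparisons. Elimination in stages with optimal designs is a standard technique \citep{fiez,gentile}. The first part of our algorithm follows it, with a different teacher taking over at each scale. \citet{dasgupta} showed that noiseless active learning can be defeated by hiding one exceptional point. Our lower bound adapts this idea so that the point is hidden from all teachers at once. \citet{kane} obtained exponential savings from an additional oracle that compares the margins of any two examples. We allow only comparisons within a context.

\textbf{Sampling and Sorting}. We use the weights of \citet{lewis} and the covering argument of \citet{blm}; see also \citet{cohenpeng}. \citet{mai} used these weights to approximate a margin-weighted loss to relative accuracy $\delta$ in the $\ell_1$ norm with $\tilde O(d/\delta^2)$ samples. We need a realizable version with $\tilde O(d/\delta)$ samples that allows ties. Our leave-one-out argument for leverage scores comes from \citet{cohenetal}. The link between sorting and Hamiltonian paths in tournaments is classical \citep{barnoy}. What we add is a bound on the total size of the compared differences, which makes repeated sorting a contraction.

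\subsection{Paper Organization}

Section \ref{sec:setting} states the model, and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:theory} contains the main theorems, and Section \ref{sec:conc} discusses their limits. All proofs are in the Supplementary Materials.

\section{Problem Setting}\label{sec:setting}

An \emph{instance} has a finite set of contexts $x$ with probabilities $\rho(x)>0$, a finite nonempty action set $\A(x)$ for each context, and rewards $r(x,a)=\theta_*^\top\phi(x,a)$ with $\phi(x,a)\in\R^d$. Actions with identical features in the same context are identified. The learner knows everything except $\theta_*$. Let $n\ge2$ be an upper bound on the \emph{size} $\sum_x|\A(x)|$.

A \emph{conversation} is a triple $e=(x,a,a')$ with $a\ne a'$ in $\A(x)$. We write
\[
z_e=\phi(x,a)-\phi(x,a'),\qquad u_e=\theta_*^\top z_e,\qquad \rho_e=\rho(x).
\]
A query presents a conversation $e$ to a teacher $j\in\{1,\dots,m\}$, who prefers $a$ with probability $\mu(\beta_ju_e)$, where $0<\beta_1\le\dots\le\beta_m<\infty$. Queries are chosen adaptively and may be repeated. Each answer is drawn afresh, as in \citet{liu}. Our only assumption on the instance fixes the unit of reward.

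\begin{assumption}\label{as:range}
$|u_e|\le1$ for every conversation $e$.
\end{assumption}

The learner outputs a policy $\hat\pi$, which is evaluated by
\[
\SubOpt(\hat\pi)=\sum_x\rho(x)\Big[\max_{a\in\A(x)}r(x,a)-r(x,\hat\pi(x))\Big].
\]
Let $T^*(\eps,\B)$ be the least $T$ for which some randomized learner, knowing $\B$ and making at most $T$ queries, has $\E\,\SubOpt(\hat\pi)\le\eps$ on every instance of dimension $d$ and size at most $n$ that satisfies Assumption \ref{as:range}. Throughout, $0<\eps\le1/10$, and $c,C,C_0,C_1$ are positive absolute constants. The values of $c$ and $C$ may change from line to line.

\section{Learning from a Pool of Teachers}\label{sec:alg}

The algorithm takes the accuracy $\eps$ and an effort level $G\ge1$. It is told neither the values nor the order of the $\beta_j$. Its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=\lceil C_0\log(ndmG/\eps)\rceil,\qquad h=\lceil\log_2n\rceil,\qquad \alpha=\frac1{1280h^3},\qquad Q=\frac\ell\alpha,\\
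\delta=\frac1{36QG},\qquad L=\lceil10^6Q^2\ell^2G\rceil,\qquad k_1=2\ell\lceil4d/\alpha\rceil,\qquad k_2=\lceil C_1d\ell^2/\delta\rceil,
\end{gathered}
\end{equation}
with $C_0$ and $C_1$ large. It maintains a set $\A_x\subseteq\A(x)$ of \emph{active} actions, initially all of them. A conversation is active if both of its actions are. The \emph{spread} is the largest $|u_e|$ over active conversations, or zero if there are none.

\subsection{Regression with Unknown Rationality}

Let $Z=(e_1,\dots,e_k)$ be a list of conversations, and let $V=\sum_iz_{e_i}z_{e_i}^\top$. We say that $Z$ \emph{covers} $e$ if $z_ez_e^\top\preceq V$. Equivalently, $z_e$ lies in the range of $V$ and $z_e^\top V^+z_e\le1$, where $V^+$ is the pseudoinverse.

The procedure $\textsc{Regress}(Z,j)$ presents each $e_i$ to teacher $j$ exactly $L$ times. Let $S_i$ be the number of times that the first action is preferred, and let $H_a=\sum_{b=1}^a1/b$, with $H_0=0$. With $\nu=\min_i\min\{S_i,L-S_i\}$, the procedure returns
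\[
\hat w_j=V^+\sum_iz_{e_i}\,(H_{S_i}-H_{L-S_i}),\qquad
\omega_j=\begin{cases}18\ell/\sqrt\nu&\text{if }\nu>18\ell,\\ \infty&\text{otherwise.}\end{cases}
\]
The difference of harmonic numbers estimates the log-odds with exponentially small bias. It is a fixed-sample relative of the estimators of \citet{degroot}.

\begin{lemma}\label{lem:reg}
Let $1\le k\le k_1$. With probability at least $1-e^{-\ell/2}$, both of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $|\hat w_j^\top z_e-\beta_ju_e|\le\omega_j$ for every $e$ covered by $Z$.
\item If $\beta_j|u_{e_i}|\le t$ for all $i$ and $L\dot\mu(t)\ge40\ell$, then $\omega_j\le26\ell/\sqrt{L\dot\mu(t)}$.
\end{enumerate}
\end{lemma}

\subsection{Dual Active Elimination}

Algorithm \ref{alg:elim} recomputes a $D$-optimal design on the conversations that are still active. As the spread shrinks, more rational teachers begin to make mistakes on the design, and so become useful for regression. The widths $\omega_j$ detect this from the data.

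\begin{algorithm}[h]
\caption{Dual active elimination}\label{alg:elim}
\begin{algorithmic}[1]
\For{$\lceil\log_2(1/\eps)\rceil$ iterations, while an active conversation exists}
\State Choose a list $Z$ of $2d$ active conversations, with repetitions allowed, that maximizes $\det V$ on the span of the active $z_e$.
\State Run $\textsc{Regress}(Z,j)$ for every teacher $j$.
\State Delete $a'$ from $\A_x$ whenever $\hat w_j^\top z_e>\omega_j$ for some $j$ and some active $e=(x,a,a')$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis uses only the following consequence of $G\ge\Gamma(\eps,\B)$:
\begin{equation}\label{eq:cond}
G\ge(\beta_m\eps)^{-2},\qquad G\ge\min\{1/I_\B(s),\,s/\eps\}\ \text{ for all } s\in\{1,\tfrac12,\tfrac14,\dots\}\cap[\eps,1].
\end{equation}

\begin{lemma}\label{lem:elim}
Suppose that \eqref{eq:cond} holds, and that the conclusions of Lemma \ref{lem:reg} hold in every call. Then Algorithm \ref{alg:elim} deletes no optimal action and ends with spread at most $G\eps$.
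\end{lemma}

\subsection{Policy Learning by Approximate Sorting}

It remains to gain a further factor $G$, possibly at a scale where no teacher is useful for regression. Define the number of surplus actions and the attainable value by
\[
N=\sum_x\rho(x)(|\A_x|-1),\qquad U=\sum_x\rho(x)\max_{a\in\A_x}r(x,a).
\]
We reduce $N$ geometrically over a sequence of \emph{phases}, while losing little of $U$.

A \emph{matching} is a set $E$ of active conversations in which no pair $(x,a)$ occurs twice. Its \emph{weight} is $\sum_{e\in E}\rho_e$, which is at most $N$. Its \emph{mass} is $\mass(E)=\sum_{e\in E}\rho_e|u_e|$. We first describe how to label a whole matching from few queries.

\textbf{Tests}. To test $e$, present it $32\ell$ times to every teacher. The \emph{verdict} $o(e)$ is $0$, a tie, if every teacher prefers the first action with a frequency in $[1/4,3/4]$. Otherwise, take the first teacher whose frequency lies outside this interval. The verdict is $+1$ if that frequency exceeds $3/4$, and $-1$ if not. Within one call of Algorithm \ref{alg:comp}, each conversation is tested at most once.

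\textbf{Safe labelings}. Put $J_{+1}=[0,\infty)$, $J_{-1}=(-\infty,0]$ and $J_0=[-2,2]$. A vector $w\in\R^d$ is \emph{consistent} if $w^\top z_e\in J_{o(e)}$ for every $e$ tested in the current call. A labeling $y:E\to\{-1,0,+1\}$ is \emph{safe} if, for every consistent $w$,
\begin{equation}\label{eq:safe}
\Err(y,w):=\sum_{e\in E}\rho_e|w^\top z_e|\,\mathbb I\{w^\top z_e/4\notin J_{y(e)}\}\ \le\ \delta\sum_{e\in E}\rho_e|w^\top z_e|.
\end{equation}

\begin{algorithm}[h]
\caption{$\textsc{Compare}(E)$, for a nonempty matching $E$}\label{alg:comp}
\begin{algorithmic}[1]
\State Draw $k_1$ conversations independently from $E$, with probabilities proportional to $\rho_e$. Test them, and let $Z$ be the list of draws that are ties.
\If{the conversations of $E$ covered by $Z$ have weight at least $\alpha N$}
\State Run $\textsc{Regress}(Z,j)$ for every $j$.
\State For each covered $e\in E$, take $j$ maximizing $|\hat w_j^\top z_e|$, and delete one action of $e$ whose score under $\hat w_j$ is smallest. \textbf{End the current phase.}
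\Else
\State Draw $k_2$ conversations independently from the Lewis distribution of the vectors $(\rho_ez_e)_{e\in E}$ (Lemma \ref{lem:lewis}), and test them.
\State \textbf{Return} a safe labeling whose zeros have the least weight (any labeling, if none is safe).
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:comp}
Let $\tau=1/\beta_m$. With probability at least $1-(m+1)e^{-\ell/2}$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\textsc{Compare}(E)$ ends the phase, then $N$ falls by at least $\alpha N$, and $U$ falls by at most $162\tau\ell/\sqrt L$.
\item If it returns $y$, then the sets $\{e\in E:y(e)=0\}$ and $\{e\in E:|u_e|<\tau/2\}$ each have weight at most $2\alpha N$, and
\[
\mass\big\{e\in E:\ y(e)u_e<0,\text{ or }y(e)=0\text{ and }|u_e|>8\tau\big\}\le\delta\,\mass(E).
\]
\end{enumerate}
\end{lemma}

The error in (b) is proportional to $\mass(E)$. For an arbitrary matching, the mass can be as large as the spread times $N$. If the actions are sorted and only neighbors are matched, it is at most the spread. We therefore sort first, using $\textsc{Compare}$ itself.

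\textbf{Merging}. For $e=(x,a,a')$, we \emph{declare} $a\succ a'$ if $y(e)\ge0$, and $a'\succ a$ otherwise. Declarations need not be transitive. For two lists $A$ and $B=(b_1,\dots,b_q)$, define $\textsc{Merge}(A,B)$ as follows. If one list is empty, return the other. Otherwise write $A=(A',a,A'')$, with $a$ a middle element. Find by binary search an index $t\in\{0,\dots,q\}$ with $b_t\succ a\succ b_{t+1}$, where the conditions on $b_0$ and $b_{q+1}$ are void. Return
\[
\big(\textsc{Merge}(A',(b_1,\dots,b_t)),\ a,\ \textsc{Merge}(A'',(b_{t+1},\dots,b_q))\big).
\]
The search maintains indices $i<i'$ with $b_i\succ a\succ b_{i'}$, so it succeeds without transitivity.

A \emph{pass} is a bottom-up merge sort of the current list in every context. It has $h$ levels, each of which merges adjacent blocks. Each merge has at most $h$ recursion depths, and each search has at most $h$ steps. The comparisons with the same level, depth and step, over all contexts, form a matching. They are answered by one call of $\textsc{Compare}$. Hence a pass makes at most $h^3$ calls.

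\begin{algorithm}[h]
\caption{Policy learning by approximate sorting}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm \ref{alg:elim}.
\For{$Q$ phases, while $N>0$}
\State List each $\A_x$ in any order. Make $h$ passes, each on the output of the previous one.
\State Let $E$ match positions $1$ and $2$, $3$ and $4$, and so on, in every list. Let $y=\textsc{Compare}(E)$.
\State For each $e\in E$ with $y(e)\ne0$, delete the action that $y$ ranks lower.
\EndFor
\State \textbf{Output}: any $\hat\pi$ with $\hat\pi(x)\in\A_x$ for all $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phase}
Suppose that a phase starts with spread at most $s$, and that the conclusions of Lemma \ref{lem:comp} hold in each of its calls. Then $N$ falls by at least $\alpha N$, and $U$ falls by at most $\max\{6\delta s,\,162\tau\ell/\sqrt L\}$.
\end{lemma}

\section{Theoretical Analysis}\label{sec:theory}

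We prove three theorems.
\begin{itemize}[leftmargin=*,nosep]
\item Theorem \ref{thm:upper} bounds the cost of Algorithm \ref{alg:main}, which does not know the rationalities.
\item Theorem \ref{thm:minimax} determines the minimax number of queries for every pool.
\item Theorem \ref{thm:pools} finds the best pools, and shows that both teacher diversity and conversation selection are needed.
\end{itemize}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:main} makes at most $C\,m\,d\,G\log^{18}(ndmG/\eps)$ queries. Under Assumption \ref{as:range}, it satisfies $\E\,\SubOpt(\hat\pi)\le\eps$ for every pool that satisfies \eqref{eq:cond}, and in particular for every pool with $\Gamma(\eps,\B)\le G$.
\end{theorem}

The guarantee is non-asymptotic. It involves no coverage coefficient, eigenvalue condition or bound on $\|\theta_*\|_2$. It also contains no factor exponential in $\beta_m$.

\begin{theorem}\label{thm:minimax}
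Let $d\ge600\log^3(1/\eps)$ and $n\ge d/\eps$. For every pool $\B$, with $\Gamma=\Gamma(\eps,\B)$,
\[
\frac{c\,d\,\Gamma}{\log^3(1/\eps)}\ \le\ T^*(\eps,\B)\ \le\ C\,d\,\Gamma\log^{19}(nd\Gamma/\eps).
\]
The upper bound holds for all $d$ and $n$. The lower bound holds with two actions per context.
\end{theorem}

The formula \eqref{eq:gamma} has a direct reading. The term $(\beta_m\eps)^{-2}$ is the cost of resolving a difference of size $\eps$ with the best teacher. At each scale $s$, the learner must also find the rare contexts in which the apparently worse action is better by about $s$. It can locate them by measuring the sizes of the differences elsewhere, at cost $1/I_\B(s)$ per dimension. Or it can search for them directly, at cost $s/\eps$ per dimension. The theorem shows that no strategy does substantially better than the cheaper of the two at the worst scale.

If $\eps\le\beta_m^{-2}$, then $\Gamma=(\beta_m\eps)^{-2}$. This is the $T^{-1/2}$ regime of \citet{liu}, and in it the minimax order depends only on the most rational teacher. The rest of the pool matters when $\eps>\beta_m^{-2}$. That range is lost when $T\to\infty$ with the pool held fixed.

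\begin{theorem}\label{thm:pools}
\begin{enumerate}[label=(\alph*)]
\item Every single teacher has $\Gamma(\eps,\{\beta\})\ge1/(5\eps)$.
\item Let $d\ge2$ and $n\ge2d$. Suppose that the context of each query is drawn independently from $\rho$, and that the learner chooses the actions and the teacher. Then, for every pool, more than $(d-1)/(16\eps)$ queries are necessary.
\item For every $m\ge1$, the infimum over pools of $m$ teachers satisfies
\[
\frac{\eps^{-2/(m+1)}}{2\log^2(3/\eps)}\ \le\ \inf_{\B}\Gamma(\eps,\B)\ \le\ 6\,\eps^{-2/(m+1)}.
\]
The upper bound holds for $\beta_j=\eps^{-(j-1)/(m+1)}$, $j<m$, and any $\beta_m\ge1/\eps$.
\end{enumerate}
\end{theorem}

In terms of the budget, and within the range of Theorem \ref{thm:minimax}, the best pool of $m$ teachers has sub-optimality $(d/T)^{(m+1)/2}$ for fixed $m$, up to logarithmic factors. Each additional teacher is therefore worth a factor $\sqrt{d/T}$. For $m\ge\log_2(1/\eps)$, the pool in (c) has $\Gamma\le24$. By (a) and (b), its dependence on $1/\eps$ is exponentially better than that of always asking the most rational teacher, or of selecting teachers only.

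\begin{remark}[Randomly assigned teachers]
Suppose that teachers are assigned uniformly at random and that their identities are observed. A learner can repeat a query until the desired teacher appears. Teacher \emph{selection} thus saves at most a factor $m$ in the expected number of queries. The change of exponent comes from the \emph{diversity} of the pool.
\end{remark}

\begin{remark}[Context-dependent rationality]
In Model III of \citet{liu}, the contexts fall into $g$ known categories, and category $k$ has its own pool $\B_k$. Running our algorithm within each category, with the conditional distribution of contexts, gives the upper bound $d\sum_k\Gamma(\eps,\B_k)$. Placing all contexts in one category gives the lower bound $d\max_k\Gamma(\eps,\B_k)$. Both hold up to the logarithmic factors of Theorem \ref{thm:minimax}.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have determined, up to logarithmic factors, how the cost of learning a policy depends on the pool of teachers. A good pool contains one very reliable teacher, together with others whose rationalities are spaced geometrically.

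The results concern the number of queries in the worst case. We have not optimized the constants or the powers of the logarithms, and we do not know how to find a safe labeling in polynomial time. The algorithm relies on independent answers to repeated queries, so in practice a teacher is best read as a group of comparable annotators. It remains open whether the factor $m$ is necessary when the rationalities are unknown, and what the minimax order is in dimensions below $\log^3(1/\eps)$.

\begin{thebibliography}{99}\small
\bibitem[Bar-Noy and Naor(1990)]{barnoy} Bar-Noy, A. and Naor, J. (1990). Sorting, minimal feedback sets, and Hamilton paths in tournaments. \emph{SIAM Journal on Discrete Mathematics}, 3, 7--20.
\bibitem[Barnett et al.(2023)]{barnett} Barnett, P., Freedman, R., Svegliato, J. and Russell, S. (2023). Active reward learning from multiple teachers. arXiv:2303.00894.
\bibitem[Bourgain et al.(1989)]{blm} Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162, 73--141.
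\bibitem[Brunskill et al.(2026)]{brunskill} Brunskill, E., Karmarkar, I. and Li, Z. (2026). Active learning for stochastic contextual linear bandits. arXiv:2605.24803.
\bibitem[Cohen et al.(2015)]{cohenetal} Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{ITCS}.
\bibitem[Cohen and Peng(2015)]{cohenpeng} Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. \emph{STOC}.
\bibitem[Daniels-Koch and Freedman(2022)]{daniels} Daniels-Koch, O. and Freedman, R. (2022). The expertise problem: Learning from specialized feedback. arXiv:2211.06519.
\bibitem[Das et al.(2024)]{das} Das, N., Chakraborty, S., Pacchiano, A. and Chowdhury, S. R. (2024). Active preference optimization for sample efficient RLHF. arXiv:2402.10500.
\bibitem[Dasgupta(2004)]{dasgupta} Dasgupta, S. (2004). Analysis of a greedy active learning strategy. \emph{NeurIPS}.
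\bibitem[DeGroot(1959)]{degroot} DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 30, 80--101.
\bibitem[Fedorov(1972)]{fedorov} Fedorov, V. V. (1972). \emph{Theory of Optimal Experiments}. Academic Press.
\bibitem[Fiez et al.(2019)]{fiez} Fiez, T., Jain, L., Jamieson, K. and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. \emph{NeurIPS}.
\bibitem[Freedman et al.(2023)]{freedman} Freedman, R., Svegliato, J., Wray, K. and Russell, S. (2023). Active teacher selection for reinforcement learning from human feedback. arXiv:2310.15288.
\bibitem[Ge et al.(2024)]{ge} Ge, L., Juba, B. and Vorobeychik, Y. (2024). Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612.
\bibitem[Gentile et al.(2022)]{gentile} Gentile, C., Wang, Z. and Zhang, T. (2022). Fast rates in pool-based batch active learning. arXiv:2202.05448.
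\bibitem[Kane et al.(2017)]{kane} Kane, D. M., Lovett, S., Moran, S. and Zhang, J. (2017). Active classification with comparison queries. \emph{FOCS}.
\bibitem[Lewis(1978)]{lewis} Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 207--212.
\bibitem[Liu et al.(2024)]{liu} Liu, P., Shi, C. and Sun, W. W. (2024). Dual active learning for reinforcement learning from human feedback. arXiv:2410.02504.
\bibitem[Mai et al.(2021)]{mai} Mai, T., Rao, A. B. and Musco, C. (2021). Coresets for classification: Simplified and strengthened. arXiv:2106.04254.
\bibitem[Ouyang et al.(2022)]{ouyang} Ouyang, L. et al. (2022). Training language models to follow instructions with human feedback. \emph{NeurIPS}.
\bibitem[Pajor and Tomczak-Jaegermann(1986)]{pajor} Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proceedings of the American Mathematical Society}, 97, 637--642.
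\bibitem[Roy et al.(2026)]{roy} Roy, S., Ren, Z. and Yu, M. (2026). Policy learning via active preference collection with applications to AI prompt routing. arXiv:2611.37600.
\bibitem[Scheid et al.(2024)]{scheid} Scheid, A. et al. (2024). Optimal design for reward modeling in RLHF. arXiv:2410.17055.
\bibitem[Zhang and Chaudhuri(2015)]{zhang} Zhang, C. and Chaudhuri, K. (2015). Active learning from weak and strong labelers. arXiv:1510.02847.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

Section \ref{sec:proofs} proves Lemmas \ref{lem:reg}--\ref{lem:phase} and Theorems \ref{thm:upper}--\ref{thm:pools}. Section \ref{sec:support} states the supporting lemmas. By \eqref{eq:par}, we have $h\le\ell\le Q\le C\ell^4$ and $L\le CG\ell^{10}$. Any fixed polynomial in $n,d,m,G,1/\eps,\ell$ is at most $e^{\ell/2}$ once $C_0$ is large enough. We use this for finitely many polynomials.

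\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:reg}}

Put $t_i=\beta_ju_{e_i}$, $p_i=\mu(t_i)$, $\psi_i=H_{S_i}-H_{L-S_i}$ and $\lambda=L\min_i\min\{p_i,1-p_i\}$. Under the hypothesis of (b), we have $\lambda\ge L\dot\mu(t)\ge40\ell$.

If $\lambda<12\ell$, the Chernoff bound gives $\nu\le18\ell$ with probability at least $1-e^{-\ell}$. Then $\omega_j=\infty$, so (a) holds, and (b) is vacuous. From now on, assume $\lambda\ge12\ell$.

\textbf{Bias}. Since $H_a=\int_0^1(1-v^a)/(1-v)\,dv$ and $\E v^{S_i}=(1-p_i(1-v))^L$, we have $\E H_{S_i}=\int_0^{p_i}(1-(1-v)^L)/v\,dv$. Therefore
\[
\E\psi_i=\log\frac{p_i}{1-p_i}-\int_{1-p_i}^{p_i}\frac{(1-v)^L}{v}\,dv,\qquad
|\E\psi_i-t_i|\le\frac L\lambda\int_{\lambda/L}^\infty e^{-Lv}dv\le e^{-\lambda}.
\]

\textbf{Fluctuations}. Let $\zeta=\sqrt{3\ell/\lambda}\le1/2$. Let $F_i$ be the event that $S_i$ and $L-S_i$ are both within relative error $\zeta$ of their means. The Chernoff bound gives $\PP(F_i^c)\le4e^{-\ell}$. We have $|H_a-H_b-\log(a/b)|\le1/\min\{a,b\}$ for $a,b\ge1$, and $|\log(1+v)|\le2|v|$ for $|v|\le1/2$. Hence, on $F_i$,
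\[
|\psi_i-t_i|\le2/\lambda+4\zeta\le5\zeta.
\]
Conditionally on $F=\bigcap_iF_i$, the $\psi_i$ remain independent. Since $|\psi_i|\le H_L$,
\[
|\E[\psi_i\mid F]-t_i|\le e^{-\lambda}+2H_L\PP(F_i^c)\le9H_Le^{-\ell}\le(kL)^{-1/2}.
\]
Let $e$ be covered, and put $c_i=z_e^\top V^+z_{e_i}$. Then $z_e=\sum_ic_iz_{e_i}$ and $\sum_ic_i^2\le1$. In particular, $\hat w_j^\top z_e-\beta_ju_e=\sum_ic_i(\psi_i-t_i)$. By Hoeffding's inequality, with conditional probability at least $1-2e^{-\ell}$,
\[
|\hat w_j^\top z_e-\beta_ju_e|\le5\zeta\sqrt{2\ell}+L^{-1/2}\le14\ell/\sqrt\lambda.
\]
On $F$ we have $\lambda/2\le\nu\le3\lambda/2$. The upper bound gives $14\ell/\sqrt\lambda\le\omega_j$, which is (a). Under the hypothesis of (b), the lower bound gives $\nu\ge20\ell$ and $\omega_j\le26\ell/\sqrt\lambda$. The total failure probability is at most $(4k+2n^2)e^{-\ell}\le e^{-\ell/2}$. \qed

\subsection{Proof of Lemma \ref{lem:elim}}

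We first show that $Z$ covers every active $e$, by the exchange argument of \citet{fedorov}. Work in the span of the active vectors, where $V$ is invertible. Adding $e$ to $Z$ multiplies the determinant by $1+z_e^\top V^{-1}z_e$. Let $V'$ be the enlarged matrix. The $2d+1$ leverages $z^\top V'^{-1}z$ of the enlarged list sum to at most $d$, so one of them is below $1/2$. Removing that element multiplies the determinant by more than $1/2$. The optimality of $Z$ now gives $z_e^\top V^{-1}z_e\le1$.

By Lemma \ref{lem:reg}(a), a deleted action is strictly worse than some other action. Hence no optimal action is deleted.

We show by induction that the spread after $i$ iterations is at most $\max\{2^{-i},G\eps\}$. The case $i=0$ is Assumption \ref{as:range}. The spread never increases, so in the inductive step we may assume that $s=2^{-i}>G\eps$. By \eqref{eq:cond}, some teacher $j$ satisfies $t^2\dot\mu(t)\ge1/G$ with $t=\beta_js$. Lemma \ref{lem:logistic}(c) gives $t\le2\log(3G)\le\ell$. Therefore $L\dot\mu(t)\ge10^6Q^2\ge40\ell$, and Lemma \ref{lem:reg}(b) gives
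\[
\omega_j\le26\ell t\sqrt{G/L}\le t/4.
\]
Let $a^*$ be optimal at $x$, and let $a\ne a^*$ survive the iteration. For $e=(x,a^*,a)$ we have $\hat w_j^\top z_e\le\omega_j$, so $\beta_ju_e\le2\omega_j\le\beta_js/2$. The new spread is thus at most $s/2$. After the last iteration, $2^{-i}\le\eps\le G\eps$. \qed

\subsection{Proof of Lemma \ref{lem:comp}}

For the analysis, draw in advance a verdict $o(e)$ for every $e\in E$, and let a test reveal it. The draws in lines 1 and 6 of Algorithm \ref{alg:comp} are independent of these verdicts. By Hoeffding's inequality, all frequencies are within $1/8$ of their means, except with probability $2mne^{-\ell}$. Since $\log7<2$ and $\log(5/3)>1/2$, this event implies
\begin{equation}\label{eq:verdict}
o(e)=0\ \Rightarrow\ |u_e|\le2\tau,\qquad o(e)\ne0\ \Rightarrow\ o(e)u_e\ge\tau/2.
\end{equation}
In particular, $w_*=\beta_m\theta_*$ is consistent. We fix verdicts that satisfy \eqref{eq:verdict} and prove two further lemmas.

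\begin{lemma}\label{lem:ties}
With probability at least $1-e^{-\ell}$, the ties of $E$ that are not covered by $Z$ have weight at most $\alpha N$.
\end{lemma}
\begin{proof}
Let $k=\lceil4d/\alpha\rceil$, and consider $k+1$ independent draws. Let $V$ be the sum of $z_ez_e^\top$ over the tied draws. A tied draw $e$ is covered by the other tied draws exactly when $2z_ez_e^\top\preceq V$, that is, when $z_e^\top V^+z_e\le1/2$. These leverages sum to at most $d$, so at most $2d$ tied draws are uncovered. By symmetry, the last draw is an uncovered tie with probability at most $2d/(k+1)\le\alpha/2$.

By Markov's inequality, with probability at least $1/2$, the ties left uncovered by a batch of $k$ draws make up at most a fraction $\alpha$ of the weight of $E$. Line 1 draws $2\ell$ independent batches, and enlarging a list preserves coverage. The failure probability is therefore at most $4^{-\ell}$.
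\end{proof}

\begin{lemma}\label{lem:safe}
With probability at least $1-e^{-\ell}$ over the draws in line 6, the labeling $o$ is safe.
\end{lemma}
\begin{proof}
Let $p$ be the Lewis distribution. Put $f_w(e)=\rho_ew^\top z_e/p_e$ and $\tilde J_e=(\rho_e/p_e)J_{o(e)}$. All norms of functions on $E$ are taken with respect to $p$. Condition \eqref{eq:safe} for $y=o$ reads
\begin{equation}\label{eq:goal}
\sum_ep_e|f_w(e)|\,\mathbb I\{f_w(e)/4\notin\tilde J_e\}\le\delta\|f_w\|_1.
\end{equation}

\emph{Step 1: covering numbers.} This step follows \citet{blm}. Equip $\mathcal F=\{f_w:w\in\R^d\}$ with the $L_2$ norm. By Lemma \ref{lem:lewis}, every evaluation $f\mapsto f(e)$ has norm at most $\sqrt d$. Hence $\|f\|_\infty^2\le d\|f\|_2^2\le d\|f\|_1\|f\|_\infty$, so $\|f\|_\infty\le d\|f\|_1$. Moreover, a standard Gaussian element of $\mathcal F$ has expected sup-norm at most $\sqrt{2d\log(2n)}$.

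Let $\mathcal F_1$ be the $L_1$ unit ball of $\mathcal F$. A subset of $\mathcal F_1$ with sup-norm diameter at most $2t$ has $L_2$ diameter at most $2\sqrt t$. By Lemma \ref{lem:sudakov}, it splits into at most $\exp(Cd\ell/t)$ parts of sup-norm diameter at most $t$. The set $\mathcal F_1$ itself has sup-norm diameter at most $2d$. For $0<\eta<d$, apply the splitting with $t=2^i\eta/4$, for $i$ decreasing from a value with $t\ge d$ down to $0$. Summing the geometric series, we obtain an $\eta/4$-net $\mathcal N_\eta$ of $\mathcal F_1$ in the sup-norm, with
\[
\log|\mathcal N_\eta|\le Cd\ell/\eta.
\]

\emph{Step 2: a union bound.} Consider the heights $\eta=2^i\delta/2<d$ with $i\ge0$. There are at most $\ell$ of them. For $g\in\mathcal N_\eta$ and $M>0$, define
\[
S(\eta,g,M)=\big\{e:\ |g(e)|\ge3\eta/4,\ \operatorname{sgn}(g(e))\,\eta M/2\notin\tilde J_e\big\}.
\]
Each $\tilde J_e$ is an interval containing $0$. So these sets increase with $M$, and there are at most $n+1$ of them for fixed $\eta$ and $g$. A set $S$ is missed by all $k_2$ draws with probability at most $e^{-k_2p(S)}$. Thus, except with probability $\ell(n+1)e^{-3\ell}\le e^{-\ell}$, every such set that is missed satisfies
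\begin{equation}\label{eq:missed}
p(S(\eta,g,M))\le\frac{\log|\mathcal N_\eta|+3\ell}{k_2}\le\frac{Cd\ell}{\eta k_2}.
\end{equation}

\emph{Step 3: summing over heights.} Let $w$ be consistent, and put $M=\|f_w\|_1$. If $M=0$, then \eqref{eq:goal} is trivial, so assume $M>0$. The terms with $|f_w(e)|\le\delta M/2$ contribute at most $\delta M/2$. Every other nonzero term belongs, for one of the heights $\eta$, to
\[
D_\eta=\{e:\ \eta M<|f_w(e)|\le2\eta M,\ f_w(e)/4\notin\tilde J_e\}.
\]
Choose $g\in\mathcal N_\eta$ within $\eta/4$ of $f_w/M$, and put $S=S(\eta,g,M)$.

If $e\in D_\eta$, then $|g(e)|\ge3\eta/4$, the signs of $g(e)$ and $f_w(e)$ agree, and $|f_w(e)|/4\le\eta M/2$. Hence $D_\eta\subseteq S$. If $e\in S$, the signs again agree and $|f_w(e)|\ge\eta M/2$, so $f_w(e)\notin\tilde J_e$. As $w$ is consistent, $e$ was not drawn. So $S$ is missed, and \eqref{eq:missed} applies. The left side of \eqref{eq:goal} is therefore at most
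\[
\frac{\delta M}2+\sum_\eta2\eta M\,\frac{Cd\ell}{\eta k_2}\le\frac{\delta M}2+\frac{2Cd\ell^2M}{k_2}\le\delta M,
\]
provided that $C_1$ is large enough.
\end{proof}

We return to Lemma \ref{lem:comp}. Assume \eqref{eq:verdict}, the events of Lemmas \ref{lem:ties} and \ref{lem:safe}, and the event of Lemma \ref{lem:reg} for each teacher in line 3. The total failure probability is at most $(m+1)e^{-\ell/2}$.

\textbf{Part (a)}. One action is deleted from each covered conversation, so $N$ falls by at least $\alpha N$. By \eqref{eq:verdict}, we have $\beta_j|u_e|\le2$ for all $e\in Z$ and all $j$. Lemma \ref{lem:reg}(b) gives $\omega_j\le\bar\omega:=81\ell/\sqrt L$ for all $j$.

Suppose that the strictly better action of a covered $e$ is deleted, using teacher $j$. Then $\hat w_j^\top z_e$ and $u_e$ have a nonpositive product, so $|\hat w_j^\top z_e|\le\bar\omega$. By the choice of $j$, also $|\hat w_m^\top z_e|\le\bar\omega$, and hence $|u_e|\le2\tau\bar\omega$. Since $E$ is a matching, the partner of every deleted action survives. So $U$ falls by at most $2\tau\bar\omega$.

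\textbf{Part (b)}. The covered conversations have weight less than $\alpha N$. By Lemma \ref{lem:ties}, the ties have weight at most $2\alpha N$. By \eqref{eq:verdict}, they include every $e$ with $|u_e|<\tau/2$. Since $o$ is safe, the returned $y$ is safe, and its zeros weigh no more than the ties. The final claim is \eqref{eq:safe} at $w=w_*$, multiplied by $\tau$. \qed

\subsection{Proof of Lemma \ref{lem:phase}}

If a call of $\textsc{Compare}$ ends the phase, the claim is Lemma \ref{lem:comp}(a). Assume that none does. Then $N$ is constant until line 5 of Algorithm \ref{alg:main}.

The \emph{length} of a list $(a_1,\dots,a_q)$ in context $x$ is $\sum_i|r(x,a_i)-r(x,a_{i+1})|$. It equals
\begin{equation}\label{eq:length}
r(x,a_1)-r(x,a_q)+2\sum_{i<q}\big(r(x,a_{i+1})-r(x,a_i)\big)_+.
\end{equation}
The \emph{total length} of a collection of lists is the sum of their lengths, each weighted by $\rho(x)$. Consider one pass. Let $\Lambda$ and $\Lambda'$ be the total lengths of its input and its output. Let $W$ be the sum of $\rho_e|u_e|$ over all wrong declarations made in the pass.

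\textbf{Step 1: the lists are short}. We claim that $b\succ b'$ has been declared whenever $b'$ directly follows $b$ in a list produced by the merges. The output of $\textsc{Merge}(A,B)$ interleaves $A$ and $B$. So the left neighbor of the pivot $a$ is its predecessor in $A$ or is $b_t$, and its right neighbor is its successor in $A$ or is $b_{t+1}$. By induction on the recursion, every consecutive pair in the output is consecutive in $A$, consecutive in $B$, or declared during the merge. The claim follows by induction on the level, starting from singletons.

Fix a level. Each of its output lists is a permutation of a block of consecutive positions in the input of the pass. The term $r(x,a_1)-r(x,a_q)$ in \eqref{eq:length} is therefore at most the length of that block. The blocks are disjoint. By the claim, every nonzero term in the sum in \eqref{eq:length} comes from a distinct wrong declaration. Hence the outputs of the level have total length at most $\Lambda+2W$. At the last level there is one list per context, and $r(x,a_1)-r(x,a_q)\le s$. So
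\begin{equation}\label{eq:out}
\Lambda'\le s+2W.
\end{equation}

\textbf{Step 2: the matchings have small mass}. The conversations in one call $\textsc{Compare}(E)$ come from distinct calls of $\textsc{Merge}$ with the same level and depth. The outputs of these calls are disjoint segments of the output lists of that level. Both actions of a conversation $e$ lie in its segment, so $|u_e|$ is at most the length of the segment. By Step 1,
\[
\mass(E)\le\Lambda+2W.
\]

\textbf{Step 3: contraction}. By Lemma \ref{lem:comp}(b), the wrong declarations of one call have mass at most $\delta\mass(E)+8\tau\cdot2\alpha N$. There are at most $h^3$ calls, and $\delta h^3\le1/16$. Thus
\[
W\le\frac{\Lambda+2W}{16}+\frac{\tau N}{80},\qquad\text{so}\qquad W\le\frac\Lambda{14}+\frac{\tau N}{70}.
\]
With \eqref{eq:out}, this gives $\Lambda'\le s+\Lambda/2+\tau N/32$. The initial total length is at most $sn$, and $2^h\ge n$. So the total length $\Lambda_h$ after $h$ passes satisfies
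\begin{equation}\label{eq:final}
\Lambda_h\le3s+\tau N/16.
\end{equation}

\textbf{Step 4: deletion}. Let $E$ be the matching in line 4. Its weight is at least $N/2$, because $\lfloor q/2\rfloor\ge(q-1)/2$. Its mass is at most $\Lambda_h$. By Lemma \ref{lem:comp}(b), conversations of weight at least $N/2-2\alpha N\ge N/4$ have $|u_e|\ge\tau/2$. Hence $\tau N\le8\Lambda_h$, and \eqref{eq:final} gives $\Lambda_h\le6s$.

The conversations with $y(e)\ne0$ also have weight at least $N/4$, so $N$ falls by at least $\alpha N$. The best active reward of a context falls only if $y(e)u_e<0$ for the conversation containing its best action, and then it falls by at most $|u_e|$. So $U$ falls by at most $\delta\mass(E)\le6\delta s$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Queries}. Algorithm \ref{alg:elim} makes at most $2d\ell mL\le CmdG\ell^{11}$ queries. There are at most $Q(h^4+1)\le C\ell^8$ calls of $\textsc{Compare}$. The tests in each call use at most $32\ell m(k_1+k_2)\le CmdG\ell^7$ queries. Line 3 of Algorithm \ref{alg:comp} is executed at most once per phase, and uses at most $Qmk_1L\le CmdG\ell^{18}$ queries in total.

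\textbf{Accuracy}. Every call uses fresh answers, so Lemmas \ref{lem:reg} and \ref{lem:comp} apply conditionally on the past. Their conclusions hold in all calls, except with probability $Cm\ell^8e^{-\ell/2}\le\eps/2$. Assume that they hold.

By Lemma \ref{lem:elim}, the phases start with the optimal value of $U$ and with spread at most $G\eps$. By \eqref{eq:cond}, we have $\tau\le\eps\sqrt G$. So by Lemma \ref{lem:phase}, each phase lowers $U$ by at most
\[
\max\Big\{6\delta G\eps,\ 162\eps\ell\sqrt{G/L}\Big\}\le\frac\eps{6Q}.
\]
At the end, $N\le n(1-\alpha)^Q\le ne^{-\ell}\le\eps/6$. The contexts with more than one active action have probability at most $N$, so the final choice loses at most $\eps/6$. Hence $\SubOpt(\hat\pi)\le\eps/3$. Since $\SubOpt(\hat\pi)\le1$ always, its expectation is at most $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

\textbf{Upper bound}. We have $\Gamma\ge1$, because $I_\B\le1$. Keep teacher $m$, together with one teacher attaining $I_\B(s)$ for each $s\in\{1,\frac12,\frac14,\dots\}\cap[\eps,1]$. This pool has at most $2+\log_2(1/\eps)$ teachers, and it satisfies \eqref{eq:cond} with $G=\Gamma$. Apply Theorem \ref{thm:upper} to it.

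For the lower bounds, we put a prior on $\theta_*$ and show that the average risk exceeds $\eps$. Every context has two actions, with features $z$ and $0$.

\textbf{The term $(\beta_m\eps)^{-2}$}. Take $d$ equally likely contexts, whose vectors $z$ are the standard basis vectors. Let the coordinates of $\theta_*$ be independent and uniform on $\{\pm\Delta\}$, where $\Delta=8\eps$. Let $T_i$ be the number of queries at context $i$.

By Lemma \ref{lem:logistic}(b), one answer at context $i$ has Kullback--Leibler divergence at most $\beta_m^2\Delta^2/2$ between the two signs. Fix the other coordinates, and apply the chain rule and Pinsker's inequality in both directions. The total variation distance between the two laws of the transcript is at most $(\beta_m\Delta/2)\sqrt{\E T_i}$, where the expectation averages over the two signs. By Jensen's inequality, its average over $i$ and the other coordinates is at most $(\beta_m\Delta/2)\sqrt{T/d}$.

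If $T\le d/(\beta_m\Delta)^2$, the average error probability is therefore at least $1/4$, and the risk is at least $\Delta/4=2\eps$. If $T\le d/2$, at least half of the contexts are never queried, and the risk is again at least $\Delta/4$. Thus
\begin{equation}\label{eq:lb1}
T^*(\eps,\B)>\max\Big\{\frac d{64(\beta_m\eps)^2},\ \frac d2\Big\}.
\end{equation}

\textbf{The term at scale $s$}. Fix $s\in[\eps,1]$ and put $\gamma=\max\{I_\B(s),\eps/s\}$. It remains to show that $T^*(\eps,\B)\ge cd/(\gamma\log^3(1/\eps))$. If $s<128\eps$, this follows from \eqref{eq:lb1}. Assume $s\ge128\eps$, and set
\[
\ell_0=\log(1/\eps),\quad\kappa=\frac1{4\ell_0},\quad K=\Big\lfloor\frac s{8\eps}\Big\rfloor,\quad D=\lceil576\ell_0^3\rceil,\quad k=\Big\lfloor\frac d{D+1}\Big\rfloor.
\]
Then $\kappa\le1/8$, $K\ge\max\{16,1/(16\gamma)\}$ and $k\ge d/(1200\ell_0^3)$.

\emph{Step 1: the instance.} There are unit vectors $v_1,\dots,v_K\in\R^D$ with $|v_i^\top v_{i'}|\le\kappa/3$ for $i\ne i'$. Indeed, for normalized random sign vectors, each pair fails with probability at most $2e^{-D\kappa^2/18}\le2\eps^2$, and there are fewer than $1/(2\eps^2)$ pairs.

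Take $k$ disjoint blocks of $D+1$ coordinates. Each block has $K$ contexts, with vectors $z_i=(v_i,1)$ supported on that block. All $kK$ contexts are equally likely, and the size is $2kK\le d/\eps$. Independently in each block, choose a \emph{hidden index} $i$ uniformly, and set that block of $\theta_*$ to $s\,(3v_i/2,\ \kappa/2-1)$. The reward differences in the block are
\[
u_i=(1+\kappa)s/2,\qquad u_{i'}\in[-s,-(1-\kappa)s]\quad(i'\ne i).
\]
All of them lie between $s/2$ and $1$ in absolute value.

\emph{Step 2: the other contexts reveal little.} Consider a query to teacher $j$ at a context $i'\ne i$, and put $t=\beta_js$. Compare the answer with a reference answer whose reward difference is $-s$. By Lemma \ref{lem:logistic}, the divergence in either direction is at most $\frac12\kappa^2t^2\dot\mu((1-\kappa)t)$.

If $\kappa t\le1$, this is at most $\frac e2\kappa^2t^2\dot\mu(t)\le I_\B(s)$. If $\kappa t>1$, then $t>4\ell_0$. Since $t^2e^{-t/4}\le9$, the divergence is then at most
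\[
\tfrac12\kappa^2t^2e^{-t/2}\le\tfrac92\kappa^2e^{-t/4}\le\eps\le\eps/s.
\]
In both cases it is at most $\gamma$.

\emph{Step 3: one block.} Fix a block and the hidden indices of all the other blocks. Let $q=\lfloor1/(256\gamma)\rfloor$, and stop the learner if it attempts more than $q$ queries in the block. Let $A_i$ be the event that the stopped learner either queries context $i$, or finishes with a policy that takes the first action at $i$ and nowhere else in the block. At most $q+1$ of the events $A_i$ can occur together.

Let $P_i$ be the law of the stopped learner when the hidden index is $i$. Let $P_0$ be its law when every reward difference in the block is $-s$. Let $P_i'$ be obtained from $P_i$ by changing only the reward difference at $i$ to $-s$. The laws $P_0$ and $P_i'$ serve only for comparison, and need not come from linear rewards.

Context $i$ is not queried outside $A_i$, so $P_i(A_i)=P_i'(A_i)$. By Step 2 and the chain rule, $\mathrm{KL}(P_0\|P_i')\le q\gamma$. Pinsker's inequality gives
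\[
\frac1K\sum_iP_i(A_i)\le\frac1K\sum_iP_0(A_i)+\sqrt{\frac{q\gamma}2}\le\frac{q+1}K+\frac1{\sqrt{512}}<\frac14.
\]
So, with probability less than $1/4$, the original learner makes at most $q$ queries in the block and is optimal on all of it.

\emph{Step 4: all blocks.} Suppose that $T\le k/(1024\gamma)$. At most $T/(q+1)\le k/4$ blocks receive more than $q$ queries. By Step 3, the expected number of blocks on which $\hat\pi$ makes a mistake is at least $k/2$. Each such block costs at least $s/(2kK)$. The risk is therefore at least $s/(4K)\ge2\eps$. Hence $T^*(\eps,\B)>k/(1024\gamma)$, as required. \qed

\subsection{Proof of Theorem \ref{thm:pools}}

\textbf{Part (a)}. If $\beta\le\eps^{-1/2}$, then $(\beta\eps)^{-2}\ge1/\eps$. Otherwise $I_{\{\beta\}}(1)\le\beta^2e^{-\beta}\le5/\beta^2\le5\eps$, and we take $s=1$ in \eqref{eq:gamma}.

\textbf{Part (b)}. Take $d$ contexts with two actions each, whose vectors $z$ are the standard basis vectors. Give probability $8\eps/(d-1)$ to each of the first $d-1$ contexts, and let their coordinates of $\theta_*$ be independent random signs. Let the last coordinate be $0$. If $T\le(d-1)/(16\eps)$, each of the first $d-1$ contexts is never drawn with probability at least $1/2$. In that case the learner errs on it with probability $1/2$. The risk is at least $2\eps$.

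\textbf{Part (c)}. Put $b=\eps^{-1/(m+1)}$, and consider the stated pool. We have $(\beta_m\eps)^{-2}\le1$. If $s\le b^{-(m-1)}$, then $s/\eps\le b^2$. If $b^{-(m-1)}<s\le1$, some $j<m$ has $\beta_js\in[1/b,1]$, so $I_\B(s)\ge\dot\mu(1)/b^2\ge1/(6b^2)$. Thus $\Gamma(\eps,\B)\le6b^2$.

Conversely, take any pool of $m$ teachers. Put $\Gamma=\Gamma(\eps,\B)$ and $A=\log(3\Gamma)>1$. We may assume $\Gamma\le1/\eps$, since otherwise the bound is immediate. For $s\in(2A\Gamma\eps,1]$ we have $s/\eps>\Gamma$, so $I_\B(s)\ge1/\Gamma$. By Lemma \ref{lem:logistic}(c), some $j$ satisfies
\[
2/\sqrt\Gamma\le\beta_js\le2A.
\]
Here $j\ne m$, because $\beta_m\ge1/(\eps\sqrt\Gamma)$ gives $\beta_ms>2A$. So $(2A\Gamma\eps,1]$ is covered by $m-1$ intervals, each with ratio $A\sqrt\Gamma$ between its endpoints. It follows that
\[
\frac1{2A\Gamma\eps}\le(A\sqrt\Gamma)^{m-1},
\]
and this also holds if $(2A\Gamma\eps,1]$ is empty. Hence $\eps^{-2/(m+1)}\le2A^2\Gamma\le2\Gamma\log^2(3/\eps)$. \qed

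\section{Supporting Lemmas}\label{sec:support}

\begin{lemma}[\citealp{lewis}; see also \citealp{cohenpeng}]\label{lem:lewis}
Let $(a_e)_{e\in E}$ be finitely many nonzero vectors that span a space of dimension $r$. There is a probability vector $p$ with positive entries, called the Lewis distribution, such that the vectors $x_e=a_e/p_e$ satisfy
\[
x_e^\top\Big(\sum_{e'}p_{e'}x_{e'}x_{e'}^\top\Big)^+x_e=r\qquad\text{for all }e\in E.
\]
\end{lemma}

\begin{lemma}[Dual Sudakov inequality; \citealp{pajor}]\label{lem:sudakov}
Let $\|\cdot\|$ be a norm on a finite-dimensional Euclidean space, and let $g$ be a standard Gaussian vector in that space. A Euclidean ball of radius $R$ can be covered by at most $\exp\{C(R\,\E\|g\|/t)^2\}$ balls of radius $t$ in the norm $\|\cdot\|$.
\end{lemma}

\begin{lemma}\label{lem:logistic}
\begin{enumerate}[label=(\alph*),nosep]
\item The function $\dot\mu$ is even, decreases on $[0,\infty)$, and satisfies $\dot\mu(t)\le\min\{1/4,e^{-|t|}\}$. The function $\log\dot\mu$ is $1$-Lipschitz.
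\item The Kullback--Leibler divergence between the Bernoulli laws with means $\mu(a)$ and $\mu(b)$ is at most $\frac12(a-b)^2\max\dot\mu$, where the maximum is over the interval between $a$ and $b$.
\item If $t>0$ and $t^2\dot\mu(t)\ge1/G$, then $2/\sqrt G\le t\le2\log(3G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\dot\mu(t)=(2+e^t+e^{-t})^{-1}$ and $(\log\dot\mu)'=1-2\mu$. The divergence in (b) is a Bregman divergence of $\log(1+e^t)$, whose second derivative is $\dot\mu$. Part (c) follows from $t^2\dot\mu(t)\le t^2/4$ and $t^2\dot\mu(t)\le t^2e^{-t}\le3e^{-t/2}$.
\end{proof}

\end{document}
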